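\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\TMEC}{\textsc{TMEC}}
\newcommand{\Vo}{V^{\circ}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{Cut-Dominating Trees for Rooted Edge Cuts:\\ Doubly Logarithmic Distortion in Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A threshold cut must separate terminals from a root, but it never has to keep
any other vertex on the root side. We ask how well random dominating trees
approximate cuts of this one-sided kind in undirected graphs. R\"acke's
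decomposition gives expected distortion $O(\log n)$. We prove three results.
First, general graphs can require distortion $\Omega(\log n/\log\log n)$.
Second, rooted edge cuts in planar graphs admit distortion $O(\log\log n)$, and
the trees can be computed in polynomial time. The proof constructs a family of
vertex sets, each vertex lying in $O(\log^2 n)$ of them, that covers every
rooted cut at a constant-factor loss. For planar edge cuts, this family also
gives a randomized $O(\log g)$ approximation for $g\ge2$ simultaneous quotas,
and a randomized $O((\log\log n)^2)$-competitive algorithm for terminals
presented online by an oblivious adversary. Third, rooted node cuts in planar
graphs can require distortion $\Omega(\sqrt\Delta)$, where $\Delta$ is the
maximum degree of a deletable vertex.
\end{abstract}

\section{Introduction}

A standard way to approximate a cut problem is to replace the graph by a random
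tree. The tree never underestimates a cut, and in expectation it overestimates
each cut by a factor $O(\log n)$~\cite{Racke2008}. Duan~\cite{Duan2026} applies
this method to the threshold minimum edge cut problem (\TMEC), which asks for
the cheapest edge set separating at least $k$ terminals from a root $s$. For
planar edge and node cuts, that paper turns to a reduction to balanced cut,
which is specific to a single quota.

The tree guarantee is stronger than a rooted problem needs. It preserves the
cost of separating a set $S$ from its entire complement. A rooted problem
depends only on the cost $r(S)$ of separating $S$ from $s$, with all other
vertices free to choose a side. In particular, a solution may be enlarged to a
simpler shape. In this paper we ask whether this freedom lowers the distortion
of the trees. The answer is different in each of the three settings
of~\cite{Duan2026}.

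\paragraph{Our results.}
All graphs are undirected.
\begin{enumerate}[leftmargin=*]
\item For edge cuts in general graphs, the freedom is worth little. There are
graphs in which every distribution of trees dominating $r$ has distortion
$\Omega(\log n/\log\log n)$ (Theorem~\ref{thm:general}).
\item For edge cuts in planar graphs, the improvement is exponential. With
arbitrary costs and degrees, a distribution of distortion $O(\log\log n)$ can be
computed in polynomial time (Theorem~\ref{thm:trees}). This is our main result.
\item For node cuts in planar graphs, the distortion can be
$\Omega(\sqrt\Delta)$, where $\Delta$ is the maximum degree of a deletable
vertex, and $O(\Delta\log\log n)$ is achievable (Theorem~\ref{thm:node}).
\end{enumerate}

The main step is a structure theorem with only a constant loss
(Theorem~\ref{thm:cover}). Every planar graph has a family of vertex sets, with
each vertex in $O(\log^2n)$ of them, such that every $S$ is covered by members
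of total boundary cost $O(r(S))$. Rooted planar edge-cut problems thereby become
set cover problems of small frequency. We deduce a randomized $O(\log g)$
approximation for planar \TMEC{} with $g\ge2$ terminal groups, each with its own
quota, and with no quota violated. We also deduce a randomized
$O((\log\log n)^2)$-competitive algorithm, against an oblivious adversary, for
disconnecting terminals that arrive online.

Our constants are very large, and we make no attempt to optimize them. For a
single quota, the results do not improve the planar factor $2$
of~\cite{Duan2026}.

\section{Related Work}

R\"acke~\cite{Racke2008} proved the $O(\log n)$ bound for distributions of
decomposition trees. The logarithm in the resulting routing guarantee is
necessary even on the square grid~\cite{BL1997,MMVW1997}.
Hajiaghayi~\cite{Hajiaghayi2026} recently obtained logarithmic distortion with
spanning trees, and approximation by a single tree is studied
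in~\cite{RS2014,OneTree}. These works prescribe both sides of each cut. We know
of no earlier sublogarithmic bound for rooted cuts in planar graphs.

Cuts that protect many vertices from a source were studied by Hayrapetyan et
al.~\cite{HKPS2005}. Dinitz et al.~\cite{DSTV2021} introduced the version with
$g$ groups. They give an $O(\log n)$ approximation for constant $g$. For
arbitrary $g$, their ratio is $O(\log n\log g)$ times a factor depending on the
quotas and on an accuracy parameter. They also prove $\Omega(\log g)$ hardness
on trees, so our planar ratio is optimal up to a constant unless
$\mathrm P=\mathrm{NP}$. Our online problem is a special case of online
multicut, for which Alon et al.~\cite{AAABN2006} give ratios polylogarithmic
in $n$.

Several of our tools have well-known ancestors. Sets with a well-linked boundary
are central to R\"acke's first decomposition~\cite{Racke2002}. The ears in
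Section~\ref{sec:ear} are a cut analogue of Klein's strips~\cite{Klein2006}.
Section~\ref{sec:collar} uses greedy augmentation in a
polymatroid~\cite{Edmonds1970}. Section~\ref{sec:layers} combines Baker's
layering~\cite{Baker1994} with the fundamental-cycle separators of Lipton and
Tarjan~\cite{LT1979}, both applied in the dual. Section~\ref{sec:trees} follows
the scheme of~\cite{Racke2008}, which turns metric decompositions into trees by
multiplicative weights. What we add there is that each set needs to influence
the metric at only $O(\log\log n)$ levels, up to a geometric tail.

\section{Preliminaries}

Let $G=(V,E)$ be an undirected graph with $n$ vertices, rational edge costs $c$,
and a root $s$. Put $\Vo=V\setminus\{s\}$. Edges of cost zero can be deleted,
and vertices outside the component of $s$ are then separated for free. We
therefore assume that $G$ is connected and that all costs are positive.

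For disjoint $A,B\subseteq V$, let $c(A,B)$ be the total cost of the edges
between them. Let $\delta(X)$ be the edge boundary of $X$, and define
\[
f(X)=c(X,V\setminus X),
\qquad
r(S)=\min\{f(X):S\subseteq X\subseteq\Vo\}
\quad\text{for }S\subseteq\Vo.
\]
The function $f$ is submodular, and $r$ is monotone and subadditive. With
terminal set $T$, \TMEC{} is the problem of minimizing $r(S)$ over
$S\subseteq T$ with $|S|\ge k$.

A vertex set is \emph{connected} if it induces a connected subgraph. A
\emph{bond} is a nonempty connected set $X\subseteq\Vo$ with connected
complement. \emph{Filling} a nonempty connected $X\subseteq\Vo$ means adding all
components of $G-X$ that do not contain $s$. The result is a bond whose boundary
is contained in $\delta(X)$.

\begin{definition}[Root-dominating tree]
Let $H$ be an edge-weighted tree with leaf set $V$, and let $r_H(S)$ be the
minimum cost of tree edges separating $S$ from $s$. The tree is
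\emph{root-dominating} if $r_H(S)\ge r(S)$ for all $S\subseteq\Vo$. A
distribution of such trees has \emph{distortion} $\rho$ if
\[
\mathbb E_H[r_H(S)]\le\rho\,r(S)\qquad\text{for all }S\subseteq\Vo.
\]
\end{definition}

\begin{definition}[Cut cover]
For a family $\cC$ of subsets of $\Vo$, let $t_\cC(S)$ be the minimum of
$\sum f(C)$ over subfamilies whose union contains $S$. The family is a
\emph{cut cover of stretch $K$} if $t_\cC(S)\le K\,r(S)$ for all
$S\subseteq\Vo$. Its \emph{overlap} is the largest number of members containing
one vertex.
\end{definition}

A laminar family $\cL$ of nonempty subsets of $\Vo$ defines a tree. Add $\Vo$
and its singletons to $\cL$. Join $\Vo$ to $s$, and join every other member to
the smallest member strictly containing it. Give the edge above a member $L$ the
cost $f(L)$. This tree has $r_H=t_\cL$, so it is root-dominating.

\section{General-Graph Rooted Edge Cuts}

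We first show that R\"acke's bound cannot be improved much without a restriction
on the graph.

\begin{theorem}[General-graph lower bound]
\label{thm:general}
For infinitely many $n$, there is a rooted $n$-vertex graph in which every
distribution of root-dominating trees has distortion
$\Omega(\log n/\log\log n)$.
\end{theorem}

\begin{proof}
Let $d$ be large, $q=d^6$, and $\Vo=\{1,\dots,q\}^d$. Join every point to $s$ at
cost $1$. Join points that differ in exactly one coordinate at cost $1/q$. Each
\emph{slab} $X_{i,a}=\{x:x_i=a\}$ has $r(X_{i,a})\le2q^{d-1}$.

We need an isoperimetric bound. For $x\in W\subseteq\Vo$, let $k_i(x)$ count the
points of $W$ that agree with $x$ outside coordinate $i$. For $x$ uniform in
$W$, the mean of $\log k_i(x)$ is the entropy of $x_i$ given the other
coordinates. These $d$ entropies sum to at most $\log|W|$ by the chain rule.
Concavity of the logarithm gives $(q-k)/q\ge\frac12(1-\log_qk)$ for
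$1\le k\le q$. Hence
\begin{equation}
\label{eq:iso}
f(W)=|W|+\sum_{x\in W}\sum_{i=1}^d\frac{q-k_i(x)}q
\ge|W|+\frac{|W|}2\bigl(d-\log_q|W|\bigr).
\end{equation}

Let $H$ be root-dominating, and root it at $s$. The leaf sets below its edges
form a laminar family $\cL$, and an edge with leaf set $L$ costs at least
$r(L)$. Put $P=d/16$. Suppose that the average of $r_H$ over all slabs is at
most $Pq^{d-1}/4$.

Say that $L\in\cL$ \emph{serves} $(i,a)$ if $r(L)\le P|L\cap X_{i,a}|$. An
optimal tree cut for $X_{i,a}$ covers it by disjoint members $L$. Spread $r(L)$
evenly over the pairs $(x,i)$ with $x\in L\cap X_{i,a}$. The average charge is
at most $P/4$, so at most a quarter of all pairs are charged more than $P$.
Thus at least $q^d/2$ points $x$ are \emph{good}: for at least $d/2$ indices
$i$, some member containing $x$ serves $(i,x_i)$.

Suppose that $L$ serves $(i,a)$, and let $W$ attain $r(L)$. Then
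$f(W)\le P|L|\le P|W|$. By~\eqref{eq:iso}, we have $|W|\le P|L|$ and
$|W|\ge q^{d-2P}$. Since also $r(L)\ge|L|$,
\[
|L|\ge q^{d-2P}/P
\qquad\text{and}\qquad
|L\cap X_{i,a}|\ge|L|/P.
\]
In particular, at most $Pq^{2P}$ members are inclusion-minimal among those that
serve some pair.

For such a minimal member $M$, let $\Lambda_i(M)$ be the set of values $a$ such
that a member containing $M$ serves $(i,a)$. The members containing $M$ form a
chain. Group them by $\lfloor\log_2|L|\rfloor$. If a member of a group serves
$(i,a)$, then $X_{i,a}$ contains at least a $1/(2P)$ fraction of the largest
member of that group. Therefore
\[
|\Lambda_i(M)|\le2P(d\log_2q+1)\le\sqrt q.
\]
For a good point $x$, choose $M$ inside the smallest serving member that
contains $x$. Then $x_i\in\Lambda_i(M)$ for at least $d/2$ indices. So the
number of good points is at most
\[
Pq^{2P}\cdot2^d\cdot q^{3d/4}=P\,2^dq^{7d/8}<q^d/2,
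\]
a contradiction.

Every root-dominating tree thus has average slab value greater than
$dq^{d-1}/64$. Any distribution has distortion at least $d/128$, and
$d=\Theta(\log n/\log\log n)$.
\end{proof}

\section{Planar Rooted Edge Cuts}

Throughout this section $G$ is planar. We first show that every optimal rooted
cut has a well-linked piece whose removal saves half of that piece's boundary
cost. We then build a sparse family in which some member almost contains any
such piece. Together these give a cut cover, which we finally make laminar.

\subsection{Removing a Linked Set}
\label{sec:ear}

Fix $\alpha=50000$. A nonempty set $Y\subseteq\Vo$ is \emph{linked} if every
partition of $Y$ into sets $A,B$ satisfies
\[
\min\{c(A,V\setminus Y),\,c(B,V\setminus Y)\}\le\alpha\,c(A,B).
\]
A linked set is connected, and each such partition satisfies
\begin{equation}
\label{eq:linked}
\min\{f(A),f(B)\}\le(\alpha+1)\,c(A,B).
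\end{equation}

\begin{lemma}[Linked piece]
\label{lem:ear}
Let $X\subseteq\Vo$ be nonempty with $V\setminus X$ connected. Then some linked
$Y\subseteq X$ satisfies
\[
f(X\setminus Y)\le f(X)-f(Y)/2.
\]
\end{lemma}

\begin{proof}
Put $O=V\setminus X$. Since $f(X)-f(X\setminus Y)=c(Y,O)-c(Y,X\setminus Y)$, it
suffices to find a linked $Y$ with
\[
c(Y,O)\ge3\,c(Y,X\setminus Y).
\]
We may replace $X$ by one of its components, because that component also has a
connected complement. So assume that $X$ is connected. For $Z\subseteq X$, put
$\sigma(Z)=c(Z,O)/40$.

\emph{Step 1: an extremal ear.}
An \emph{ear} is a nonempty proper subset $Z$ of $X$ with
$c(Z,X\setminus Z)\le\sigma(Z)$. If there is no ear, then $X$ is linked and we
take $Y=X$. Otherwise, among all components of $G[X\setminus Z]$ over all ears
$Z$, let $J$ be a largest one. Then $F=X\setminus J$ is also an ear. For
$Z\subseteq F$, put
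\[
\kappa(Z)=c(Z,F\setminus Z),
\qquad
\beta(Z)=c(Z,J).
\]
We have $0<\beta(F)\le\sigma(F)$. If $\beta(Z)<\beta(F)$, then $Z$ omits a
neighbor of $J$ in $F$. By the choice of $J$, the set $Z$ is not an ear, and so
\begin{equation}
\label{eq:notear}
\sigma(Z)\le\kappa(Z)+\beta(Z).
\end{equation}
Some component of $F$ is an ear, and every component has positive $\beta$.
Hence $F$ is connected. We record two further facts about sets $Z\subseteq F$.
\begin{enumerate}[label=(\alph*)]
\item If $Z$ is not adjacent to both $O$ and $J$, then $\sigma(Z)\le\kappa(Z)$.
Indeed, either $\sigma(Z)=0$, or $\beta(Z)=0$ and~\eqref{eq:notear} applies.
\item $\beta(Z)\le\sigma(Z)+\kappa(Z)$. When $\beta(Z)>0$, this follows by
applying~\eqref{eq:notear} to $F\setminus Z$ and using $\beta(F)\le\sigma(F)$.
\end{enumerate}

\emph{Step 2: a short section of the ear.}
A \emph{block} is a connected $Z\subseteq F$ with $\sigma(Z)>0$ and
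$\kappa(Z)\le\sigma(Z)/10$. The set $F$ is a block. Let $Z_0$ be a block
minimizing $\sigma$. Every component of $G[F\setminus Z_0]$ is adjacent to
$Z_0$. Call such a component a \emph{wing} if it is adjacent to both $O$ and
$J$. There are at most two wings, since three would form a $K_{3,3}$ minor with
$O$, $J$, and $Z_0$.

Let $Z_1$ be $F$ with the wings removed, and put $m=\sigma(Z_1)\ge\sigma(Z_0)$.
The $\kappa$-values of the components of $G[F\setminus Z_0]$ sum to
$\kappa(Z_0)$. By (a) and (b),
\[
m\le1.1\,\sigma(Z_0),
\qquad
\kappa(Z_1)\le\kappa(Z_0)\le0.1m,
\qquad
\beta(Z_1)\le1.1m.
\]
Consequently $f(Z_1)\le41.2m$.

\emph{Step 3: splitting.}
Call $P\subseteq Z_1$ \emph{large} if $\sigma(P)\ge m/10$. Start with the
partition $\{Z_1\}$. While a large part $P$ is not linked, replace it by the two
sides $A,B$ of a partition violating the definition. Such a split satisfies
\[
\max\{f(A),f(B)\}\le f(P)-(\alpha-1)\,c(A,B).
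\]
The splits along any chain of nested parts therefore cost at most
$f(Z_1)/(\alpha-1)$ in total. The inclusion-minimal sets that get split are
large and disjoint, so ten chains contain all sets that get split. The edges
between the final parts thus cost at most
\[
412m/(\alpha-1)<m/100.
\]
Finally, break every part that is not large into its components. This cuts no
further edge, and now all parts are connected.

\emph{Step 4: a large part survives.}
Suppose that none does. Every part $P$ then has $\sigma(P)<m/10<\sigma(Z_0)$. It
is not a block, so $\sigma(P)\le10\kappa(P)$. Every part falls into at least one
of three classes.
\begin{itemize}
\item Parts adjacent to no wing have total $\kappa$ at most $0.02m$. Their total
$\sigma$ is at most $0.2m$.
\item Parts not adjacent to both $O$ and $J$ have total $\sigma$ at most
$\kappa(Z_1)+0.02m\le0.12m$, by (a).
\item For each wing, at most two parts are adjacent to that wing, to $O$, and to
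$J$, again because there is no $K_{3,3}$ minor. These at most four parts have
total $\sigma$ at most $0.4m$.
\end{itemize}
The three bounds sum to less than $m$, a contradiction.

Hence some final part $Y$ is large, and therefore linked. It satisfies
$c(Y,O)\ge4m$ and
\[
c(Y,X\setminus Y)\le\beta(Z_1)+\kappa(Z_1)+m/100\le1.21m.
\qedhere
\]
\end{proof}

\subsection{Collars}
\label{sec:collar}

The next lemma surrounds a vertex weighting $\nu$ by one set $C$. Every set $X$
can then be cheaply split into a part inside $C$ and a part that carries little
weight. The lemma does not use planarity.

\begin{lemma}[Collar]
\label{lem:collar}
Let $N\ge1$ be a fixed integer, let $R\subseteq\Vo$, and let
$\nu:R\to\mathbb Q_{\ge0}$. One can compute in polynomial time a set
$C\subseteq R$ with $f(C)\le N2^N\nu(R)$ such that every $X\subseteq R$ has a
subset $X'$ with
\[
X\setminus X'\subseteq C,
\qquad
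\nu(X')\le f(X)/N,
\qquad
c(X',X\setminus X')\le2f(X)/N.
\]
\end{lemma}

\begin{proof}
Call $z:R\to\mathbb Q_{\ge0}$ \emph{feasible} if $z(X)\le f(X)$ for all
$X\subseteq R$, and call $X$ \emph{tight} if equality holds. By submodularity, a
union of tight sets is tight. We start with $z=0$ and only increase $z$, keeping
it feasible. Thus a tight set stays tight.

To \emph{pour} an amount along a sequence of vertices, visit them in order. At
each vertex $v$, add to $z(v)$ as much of the remaining amount as feasibility
permits. Discard whatever is left at the end. If anything remains after $v$ has
been visited, then $v$ lies in a tight set.

We perform rounds $0,1,\dots,N$. Let $z_i$ be the vector after round $i$, and
let $C_i$ be its largest tight set. In round $0$, pour $N\nu(v)$ at each single
vertex $v$.

Round $i+1$ is as follows. By the max-flow min-cut theorem, the supplies $z_i$
can be routed to $V\setminus R$ within the capacities $c$. Decompose an acyclic
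such flow into weighted paths, each ending at its first vertex outside $R$.
Since $C_i$ is tight, the flow saturates every edge of $\delta(C_i)$ in the
outward direction. Hence every path starting in $C_i$ leaves it exactly once,
and no other path meets it. For each path starting in $C_i$, pour its weight
along its vertices in $R\setminus C_i$.

Each of these rounds at most doubles $z(R)$. So $C=C_N$ satisfies
$f(C)=z_N(C)\le N2^N\nu(R)$. Every step is a maximum flow computation, and all
values stay integral once the input is scaled to integers.

Fix $X\subseteq R$ and $i<N$. The paths that leave $C_i$ by an edge with both
ends in $X$ have total weight
\[
b_i=c(X\cap C_i,\,X\setminus C_i).
\]
Follow such a path from that edge until it first leaves $X$, and let $u$ be the
last vertex before it does. If the pouring finishes at or before $u$, the whole
weight of the path is added inside $X$. Otherwise $u\in C_{i+1}\setminus C_i$,
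and the path uses an edge from $u$ to $V\setminus X$. Therefore
\[
b_i\le z_{i+1}(X)-z_i(X)+c\bigl(X\cap(C_{i+1}\setminus C_i),\,V\setminus X\bigr).
\]
Summing gives $\sum_{i<N}b_i\le z_N(X)+f(X)\le2f(X)$. Choose $i$ with
$b_i\le2f(X)/N$, and put $X'=X\setminus C_i$. Every $v\in R\setminus C_0$ has
$z_0(v)=N\nu(v)$, so $N\nu(X')\le z_0(X)\le f(X)$.
\end{proof}

\subsection{Layers}
\label{sec:layers}

We now confine the connected sets of boundary cost at most $p$ to layers that
can be recursively divided by cuts of cost $O(p)$.

\begin{lemma}[Layers]
\label{lem:layers}
For every rational $p>0$, one can compute in polynomial time a collection of
\emph{layers} $D\subseteq\Vo$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every vertex lies in at most three layers.
\item Every nonempty connected $Y\subseteq\Vo$ with $f(Y)\le p$ is contained in
a layer.
\item Each layer $D$ is the root of a tree of subsets of height $O(\log n)$.
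Every internal node is partitioned by its at most four children. Every node $R$
has $c(R,D\setminus R)\le41p$, and every leaf has $f(R)\le41p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a plane embedding and a face $o$ incident with $s$. The \emph{distance} of a
face is its distance from $o$ in the dual graph, with lengths $c$. The
\emph{level} of an edge is the least integer $j$ such that its incident faces
have distance at most $jp$. The level of a bond is the largest level of an edge
in its boundary. A bond $B$ is \emph{small} if $f(B)\le p$.

Let $B$ be a small bond of level $j$. Its boundary is a dual cycle of length at
most $p$ through a face of distance greater than $(j-1)p$. Every dual path from
$o$ to a face incident with $B$ meets this cycle. This gives the first of two
facts.
\begin{enumerate}[label=(\alph*)]
\item Every face incident with a vertex of $B$ has distance greater than
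$(j-2)p$.
\item If $B$ meets a bond $B'$ of level at most $j-2$, then $B\subseteq B'$.
\end{enumerate}
For (b), note that by (a) no edge of the connected graph $G[B]$ lies in
$\delta(B')$.

\emph{The layers.}
Let $U_j$ be the union of all small bonds of level at most $j$. To test whether
$v\in U_j$, contract the edges of level greater than $j$ and compute a minimum
$v$--$s$ cut. If it costs at most $p$, take the component of $v$ on its side in
$G$ and fill it. This gives a small bond $B_j(v)\ni v$ of level at most $j$.
Define
\[
D_j=\bigcup_{v\in U_j\setminus U_{j-2}}B_j(v).
\]
No bond in this union is contained in $U_{j-2}$. So each has level $j-1$ or $j$,
and by (b) each is disjoint from $U_{j-3}$. In particular, only $2|E|$ values of
$j$ need to be examined, and
\[
U_j\setminus U_{j-2}\subseteq D_j\subseteq U_j\setminus U_{j-3}.
\]
This proves (i). For (ii), fill $Y$ to a small bond, and let $j$ be least such
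that this bond lies in $U_j$. Its level is at least $j$. By (b) it is disjoint
from $U_{j-2}$, so it lies in $D_j$.

\emph{One division.}
Let $D=D_j$ and $R\subseteq D$, and let $\mu$ be a nonnegative weighting
supported on $R$. We divide $R$ into at most four parts, cutting edges of total
cost at most $10p$. One part lies in a small bond contained in $D$, or is empty.
Each other part has weight at most $\mu(R)/2$.

Take a dual shortest-path tree rooted at $o$. The edges not dual to it form a
spanning tree of $G$. Let $w$ be a $\mu$-centroid of this spanning tree, and
list the branches at $w$ in rotation order. Divide the list into at most three
groups: the longest prefix of weight at most $\mu(R)/2$, the next branch, and
the rest. Each group has weight at most $\mu(R)/2$. Between every two cyclically
consecutive groups, choose a corner at $w$, and take the dual tree path from $o$
to the face of that corner. Two corners and the dual tree path between their
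faces form a closed curve through $w$ that crosses no edge of the primal
spanning tree. Hence every edge between different groups is dual to an edge of
one of the at most three chosen paths.

If $w\in D$, let $B$ be one of the bonds defining $D$ that contains $w$.
Otherwise let $B=\emptyset$. The parts are $R\cap B$ and the intersections of
$R\setminus B$ with the groups. A cut edge either lies in $\delta(B)$, or has
both ends in $D\setminus B$ and is dual to an edge of a chosen path.

Consider an edge $e$ of the second kind, and suppose that its level exceeds $j$.
All faces after $e$ on the path then have distance greater than $jp$. Their
boundaries form a connected subgraph that contains $e$ and $w$, and all its
edges have level greater than $j$. No bond of level at most $j$ splits this
subgraph. Thus $w\in D$ and both ends of $e$ lie in $B$, a contradiction. So $e$
has level at most $j$, and by (a) its faces have distances in $((j-3)p,jp]$. On
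one shortest path from $o$, such edges cost at most $3p$ in total. The division
therefore costs at most $p+9p$.

\emph{The recursion.}
Start with $R=D$ at depth $0$. Divide $R$ using $\mu(v)=c(\{v\},D\setminus R)$
at even depths and $\mu(v)=1$ at odd depths, for $v\in R$. Discard empty parts,
make $R\cap B$ a leaf, and recurse on the other parts. Sizes halve every two
steps, so the height is $O(\log n)$. By induction, an internal node has
$c(R,D\setminus R)\le40p$ at even depths and at most $30p$ at odd depths. A leaf
satisfies $f(R\cap B)\le f(B)+c(R,D\setminus R)\le41p$.
\end{proof}

\subsection{A Cut Cover of Constant Stretch}

Fix the absolute constants
\[
\eps=1/48,
\qquad
N=126(\alpha+1)/\eps,
\qquad
\Gamma=164N2^N+1,
\qquad
K=8\Gamma.
\]
Call a number $p=2^i$, $i\in\mathbb Z$, \emph{relevant} for $v\in\Vo$ if
$\eps p/n<r(\{v\})\le\Gamma p$. Each vertex has $O(\log n)$ relevant values.

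\begin{algorithm}[H]
\caption{Planar cut cover}
\label{alg:cover}
\begin{algorithmic}[1]
\Require Planar graph $G$, edge costs $c$, root $s$.
\For{each $p$ that is relevant for some vertex}
\State Let $Q_p$ attain $r(S_p)$, where $S_p=\{v\in\Vo:r(\{v\})\le\eps p/n\}$.
\For{each layer $D$ and each node $R$ given by Lemma~\ref{lem:layers}}
\If{$R$ is a leaf}
\State Set $C_R=R$.
\Else
\State For each child $R'$ and each $v\in R'$, set $\nu(v)=c(\{v\},D\setminus R')$.
\State Let $C_R$ be the set given by Lemma~\ref{lem:collar} for $R$, $\nu$, and $N$.
\EndIf
\State Add $C_R\setminus Q_p$ to $\cC$ if it is nonempty.
\EndFor
\EndFor
\State Return $\cC$.
\end{algorithmic}
\end{algorithm}

For the analysis, regard $Q_p$ and the sets $C_R$ as defined for every power of
two $p$. Subadditivity gives $f(Q_p)\le\eps p$, and Lemma~\ref{lem:layers} gives
$\nu(R)\le164p$. Hence
\begin{equation}
\label{eq:size}
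f(C_R\setminus Q_p)\le f(C_R)+f(Q_p)\le\Gamma p.
\end{equation}
It follows that $p$ is relevant for every vertex of $C_R\setminus Q_p$. The
values skipped by the algorithm would therefore contribute only empty sets.

\begin{lemma}[Linked sets are almost covered]
\label{lem:almost}
Let $p$ be a power of two, and let $Y$ be linked with $f(Y)\le p$. Then one of
the sets $C_R$ defined for $p$ satisfies $r(Y\setminus C_R)\le5\eps p$.
\end{lemma}

\begin{proof}
The set $Y$ lies in a layer $D$. Let $R$ be a deepest node of its tree that
contains a set $Z\subseteq Y$ with $f(Y\setminus Z)\le\eps p$. Such a node
exists, since the root contains $Z=Y$. If $R$ is a leaf, then
$Y\setminus C_R\subseteq Y\setminus Z$ and we are done.

Otherwise put $X=Y\cap R$, so that $f(X)\le f(Y)+c(R,D\setminus R)\le42p$. Let
$X'$ be given by Lemma~\ref{lem:collar}. For a child $R'$, put $Z'=X'\cap R'$.
An edge from $Z'$ to $Y\setminus Z'$ ends in $X\setminus X'$ or in
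$D\setminus R'$. Therefore
\[
c(Z',Y\setminus Z')\le c(X',X\setminus X')+\nu(X')
\le\frac{126p}N=\frac{\eps p}{\alpha+1}.
\]
By~\eqref{eq:linked}, one of $f(Z')$ and $f(Y\setminus Z')$ is at most $\eps p$.
The choice of $R$ excludes the second. So $Y\setminus C_R$ is covered by
$Y\setminus Z$ and at most four sets $Z'$, each of boundary cost at most
$\eps p$.
\end{proof}

\begin{theorem}[Planar cut cover]
\label{thm:cover}
For every rooted undirected planar graph with edge costs,
Algorithm~\ref{alg:cover} computes in polynomial time a cut cover $\cC$ of
stretch $K=O(1)$ and overlap $O(\log^2n)$. Given $S\subseteq\Vo$, a subfamily
covering $S$ at cost at most $K\,r(S)$ can be found in polynomial time.
\end{theorem}

\begin{proof}
The algorithm examines $O(n\log n)$ values of $p$, each in polynomial time. For
each of its relevant values, a vertex lies in $O(\log n)$ nodes $R$, and
$C_R\subseteq R$. This bounds the overlap.

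Let $S\ne\emptyset$, and let $X$ attain $r(S)$. The set $V\setminus X$ is
connected, since otherwise we could lower $f(X)$ by absorbing a component that
does not contain $s$. Take $Y$ from Lemma~\ref{lem:ear}, and let $p$ be the
power of two with $p/2<f(Y)\le p$. Take $C_R$ from Lemma~\ref{lem:almost}, and
put $C=C_R\setminus Q_p$. Then
\[
r(Y\setminus C)\le6\eps p=p/8\le f(Y)/4.
\]
Since $S\setminus C\subseteq(X\setminus Y)\cup(Y\setminus C)$,
\[
r(S\setminus C)\le f(X\setminus Y)+f(Y)/4\le r(S)-f(Y)/4.
\]
In particular $C$ meets $S$, so $C\in\cC$. By~\eqref{eq:size},
\[
r(S\setminus C)\le r(S)-f(C)/K.
\]
A member satisfying this inequality can be found by trying all members. Select
it, replace $S$ by $S\setminus C$, and repeat. Each step removes a vertex from
$S$, and the selected costs telescope to at most $K\,r(S)$.
\end{proof}

\subsection{From the Cover to Trees}
\label{sec:trees}

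We use the standard weighted form of a theorem of Klein, Plotkin, and
Rao~\cite{KPR1993}.

\begin{theorem}[Planar low-diameter partition]
\label{thm:kpr}
There is a constant $\gamma$ with the following property. Given a planar graph
with nonnegative edge costs $c$, nonnegative edge lengths $\ell$, and $\rho>0$,
one can partition its vertices in polynomial time so that any two vertices in a
part are at distance at most $\rho$ in the graph, and the edges between parts
cost at most $(\gamma/\rho)\sum_ec(e)\ell(e)$.
\end{theorem}

\begin{lemma}[Laminar covering]
\label{lem:laminar}
Let $\cC$ be a family of subsets of $\Vo$ with overlap at most $\tau\ge2$ and
positive rational weights $\omega_C$. One can compute in polynomial time a
laminar family $\cL$ of subsets of $\Vo$ with
\[
\sum_{C\in\cC}\omega_C\,t_\cL(C)\le\Lambda\sum_{C\in\cC}\omega_Cf(C),
\qquad\text{where }\Lambda=16\gamma(\log_2\tau+4).
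\]
\end{lemma}

\begin{proof}
Choose the largest integer $i_0$ with $2^{i_0}<\min_C\omega_C$ and the smallest
integer $i_1$ with $2^{i_1}>\tau\max_C\omega_C$. Say that $C$ is \emph{visible
at level $i$} if $\omega_C\ge2^i/\tau$, and define
\[
\ell_i(e)=\sum_{C\text{ visible at }i,\ e\in\delta(C)}\min\{\omega_C,2^{i+1}\}.
\]
For $i_0\le i<i_1$, apply Theorem~\ref{thm:kpr} with lengths $\ell_i$ and
$\rho=2^i$. At level $i_1$ nothing is visible, and we use the partition $\{V\}$.
Let $a_i$ be the cost of the edges cut at level $i$, and let $\mathcal P_i$ be
the common refinement of the partitions at levels $i,\dots,i_1$. Give each part
of each $\mathcal P_i$ a center in that part, choosing $s$ whenever possible.
Let $\cL$ consist of all parts that do not contain $s$.

Let $P\in\mathcal P_i$ have center $u$, where $i<i_1$. Let $u'$ be the center of
the part of $\mathcal P_{i+1}$ containing $P$. Say that $C$ \emph{uses} $(P,i)$
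if $u\in C$ and $u'\notin C$. In that case $u\ne s$, so $P\in\cL$.

The parts used by $C$ cover $C$. Indeed, every edge of $\delta(C)$ has
$\ell_{i_0}$-length greater than $2^{i_0}$, so $C$ is a union of parts of
$\mathcal P_{i_0}$. The centers of the parts containing a vertex of $C$ thus
start inside $C$ at level $i_0$ and end at $s\notin C$ at level $i_1$.

The sets using $(P,i)$ have total weight at most $2^{i+2}$. Those invisible at
level $i+1$ all contain $u$, so they weigh at most $\tau\cdot2^{i+1}/\tau$. Each
visible one cuts a shortest $u$--$u'$ path, whose $\ell_{i+1}$-length is at most
$2^{i+1}$. Their values $\min\{\omega_C,2^{i+2}\}$ therefore sum to at most
$2^{i+1}$, and hence so do their weights.

The parts of $\mathcal P_i$ have total boundary cost at most
$2\sum_{j\ge i}a_j$. Thus
\[
\sum_C\omega_C\,t_\cL(C)
\le\sum_i2^{i+3}\sum_{j\ge i}a_j
\le16\sum_j2^ja_j
\le16\gamma\sum_Cf(C)\sum_{j:\,2^j\le\tau\omega_C}\min\{\omega_C,2^{j+1}\}.
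\]
In the innermost sum, the terms with $2^{j+1}\le\omega_C$ total at most
$2\omega_C$. There are at most $\log_2\tau+2$ other terms, each equal to
$\omega_C$.
\end{proof}

\begin{theorem}[Planar root-dominating trees]
\label{thm:trees}
For every rooted undirected planar graph with edge costs, one can compute in
polynomial time a list of root-dominating trees whose uniform distribution has
distortion
\[
O(\log\log n).
\]
\end{theorem}

\begin{proof}
Take $\cC$ from Theorem~\ref{thm:cover}, and put $M=|\cC|$. The factor in
Lemma~\ref{lem:laminar} is then $\Lambda=O(\log\log n)$. Start with $y_C=1$ for
all $C\in\cC$, and perform $M^2$ rounds.

In each round, put $\pi_C=y_C/\sum_{C'}y_{C'}$ and apply Lemma~\ref{lem:laminar}
with $\omega_C=(\pi_C+1/M)/f(C)$. For the resulting family $\cL$, put
\[
x_C=\frac{t_\cL(C)}{2\Lambda Mf(C)}.
\]
The lemma gives $\sum_C(\pi_C+1/M)x_C\le1/M$. Hence $x_C\le1$ and
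$\sum_C\pi_Cx_C\le1/M$. Record the tree of $\cL$, and multiply each $y_C$ by
$1+x_C\ge2^{x_C}$.

A round multiplies $\sum_Cy_C$ by at most $1+1/M$, so this sum ends at no more
than $Me^M\le2^{3M}$. For each $C$, the values $x_C$ therefore sum to at most
$3M$ over all rounds. For a uniformly random round,
\[
\mathbb E[t_\cL(C)]\le6\Lambda f(C).
\]
Now cover any $S\subseteq\Vo$ by members of $\cC$ of total cost at most
$K\,r(S)$. Since $t_\cL$ is monotone and subadditive,
\[
\mathbb E_H[r_H(S)]\le6\Lambda K\,r(S).
\qedhere
\]
\end{proof}

\subsection{Several Quotas and Online Terminals}

Two applications follow directly from the cover. We use the following results on
weighted set cover as black boxes. The first is due to Inamdar and
Varadarajan~\cite[Theorem~1]{IV2018}; for the second, see Buchbinder and
Naor~\cite{BN2009}.

\begin{theorem}[Set cover with quotas]
\label{thm:iv}
Consider a weighted set system with $g$ possibly overlapping groups of elements,
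each with a coverage quota. Suppose that any fractional cover of any subset of
the elements can be rounded in polynomial time with a loss of a factor $\beta$.
Then a randomized polynomial-time algorithm finds, with constant probability, an
$O(\beta+\log g)$-approximate subfamily meeting all quotas.
\end{theorem}

\begin{theorem}[Online fractional set cover]
\label{thm:bn}
If every element lies in at most $\tau\ge2$ sets, a deterministic online
algorithm maintains a nondecreasing fractional cover of the elements that have
arrived, of cost $O(\log\tau)$ times the optimum.
\end{theorem}

\begin{corollary}[Planar \TMEC{} with several quotas]
Let $G$ be planar, let $T_1,\dots,T_g\subseteq\Vo$ with $g\ge2$, and let
$1\le k_i\le|T_i|$. A randomized polynomial-time algorithm finds, with high
probability, an $O(\log g)$ approximation to
\[
\min\{f(X):X\subseteq\Vo,\ |X\cap T_i|\ge k_i\text{ for all }i\}.
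\]
\end{corollary}

\begin{proof}
Use the set system $\cC$ with weights $f(C)$. Its optimum is at most $K$ times
the cut optimum, and the union of a feasible subfamily is a feasible cut of no
greater cost. Let $z$ fractionally cover a set $S$, and put
$x(v)=\min\{1,\sum_{C\ni v}z_C\}$. For uniform $\theta\in(0,1]$, the set
$\{v:x(v)\ge\theta\}$ contains $S$, omits $s$, and has expected boundary cost at
most $\sum_Cz_Cf(C)$. So $r(S)\le\sum_Cz_Cf(C)$, and Theorem~\ref{thm:cover}
rounds $z$ with $\beta=K$. Apply Theorem~\ref{thm:iv} repeatedly and keep the
cheapest feasible answer.
\end{proof}

\begin{corollary}[Online terminals]
Let a rooted planar graph be known in advance. Terminals arrive one at a time,
and each must be disconnected from $s$ on arrival by deleting edges irrevocably.
There is a randomized $O((\log\log n)^2)$-competitive algorithm against an
oblivious adversary.
\end{corollary}

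\begin{proof}
Let $\tau=O(\log^2n)$ bound the overlap of $\cC$. Maintain a fractional cover
$z$ by Theorem~\ref{thm:bn}. For the final terminal set $S$, its cost is
$\Phi=\sum_Cz_Cf(C)\le O(\log\tau)\,r(S)$. Give each $C$ an independent
exponential threshold of rate $2\ln\tau$. When $z_C$ exceeds the threshold,
\emph{select} $C$ and delete $\delta(C)$. This costs at most $2\Phi\ln\tau$ in
expectation.

Let $B$ be the union of the sets selected so far. If the current terminal $v$ is
not in $B$, we make a repair. The sets $C\ni v$ with $z_C\ge1/(2\tau)$ have
total value at least $1/2$. Let $I$ be their intersection, and delete all edges
from $I\setminus B$ to $V\setminus I$. Every edge of $\delta(I\setminus B)$ is
now deleted, so $v$ is disconnected from $s$.

A repaired edge lies in $\delta(C)$ for some $C$ with $z_C\ge1/(2\tau)$. Its
endpoint $u\in C$ has fractional coverage at least $1/2$ but is outside $B$. So
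$u$ was also outside $B$ after the first arrival that brought its coverage to
$1/2$. That arrival is determined by the input, so this event has probability at
most $e^{-\ln\tau}=1/\tau$. In terms of the final $z$, the expected cost of all
repairs is at most
\[
\sum_{C:\,z_C\ge1/(2\tau)}f(C)/\tau\le2\Phi.
\]
The total is $O(\log^2\tau)\,r(S)$.
\end{proof}

\section{Planar Rooted Node Cuts}

We finish with the node model of~\cite{Duan2026}. The root and the terminals $T$
are undeletable. Every other vertex has a positive cost and degree at most
$\Delta$. For $S\subseteq T$, let $r_{\mathrm{node}}(S)$ be the minimum cost of
deletable vertices separating $S$ from $s$, and assume that
$r_{\mathrm{node}}(T)$ is finite. Domination and distortion are defined as
before, with $r_{\mathrm{node}}$ in place of $r$ and with $S$ ranging over
subsets of $T$.

\begin{theorem}[Planar node cuts]
\label{thm:node}
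Every planar instance of this model admits distortion $O(\Delta\log\log n)$. For
infinitely many $\Delta$, some planar instance with $O(\Delta)$ vertices
requires distortion $\Omega(\sqrt\Delta)$.
\end{theorem}

\begin{proof}
For the upper bound we use the reduction of~\cite{Duan2026}. Give the
undeletable vertices a cost larger than $\Delta$ times the total deletable cost.
Give each edge the smaller cost of its two ends. Removing all edges at an
optimal separator shows that $r(S)\le\Delta\,r_{\mathrm{node}}(S)$. The cheaper
end of every edge in an optimal edge cut is therefore deletable. Deleting these
ends shows that $r_{\mathrm{node}}(S)\le r(S)$. Now apply
Theorem~\ref{thm:trees}.

For the lower bound, take an integer $a\ge2$ and $a^2$ terminals. Join a hub of
cost $a$ to $s$ and to every terminal. Also join each terminal to $s$ through
its own vertex of cost $1$. The graph is planar, $\Delta=a^2+1$, and
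$r_{\mathrm{node}}(S)=a+|S|$ for nonempty $S$.

Fix a dominating tree $H$, and list the terminals in depth-first order from $s$.
The terminals below an edge form an interval $I$, and the edge costs at least
$a+|I|$ if $I\ne\emptyset$. Include each terminal in $S$ independently with
probability $1/a$. Call a member of $S$ \emph{isolated} if none of the $a-1$
preceding positions holds a member of $S$. An interval with $j\ge1$ isolated
members has more than $(j-1)a$ elements, so its edge costs at least $ja$. The
expected number of isolated members is at least $a(1-1/a)^{a-1}\ge a/e$. Hence
\[
\mathbb E_S[r_H(S)]\ge a^2/e,
\qquad\text{while}\qquad
\mathbb E_S[r_{\mathrm{node}}(S)]\le2a.
\]
Averaging over $H$ shows that the distortion is at least $a/(2e)$.
\end{proof}

The lower-bound argument allows $H$ to have any additional leaves. It therefore
limits one approach suggested in~\cite{Duan2026}, namely a better conversion of
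vertex costs into planar edge costs. By Theorem~\ref{thm:trees}, a planar
edge-cost graph of polynomial size that approximates $r_{\mathrm{node}}(S)$ for
all $S\subseteq T$ must lose a factor $\Omega(\sqrt\Delta/\log\log\Delta)$ on
this instance. Reductions that preserve only the optimum for a given quota are
not excluded.

\section{Conclusion}

We studied dominating trees for cuts that only have to separate a set from the
root. For planar edge cuts the distortion drops from $O(\log n)$ to
$O(\log\log n)$, by way of a cut cover with constant stretch and
polylogarithmic overlap. No such drop is possible for general graphs or for
planar node cuts of unbounded degree.

We do not know whether planar edge cuts admit constant distortion. Our only
superconstant loss occurs in Lemma~\ref{lem:laminar}, which uses nothing about
the cover except its overlap. It is also open whether the result extends to all
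graphs with an excluded minor, and whether $\sqrt\Delta$ is the correct
dependence on the degree for planar node cuts.

\begin{thebibliography}{99}

\bibitem{AAABN2006}
N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor.
A general approach to online network optimization problems.
\emph{ACM Transactions on Algorithms}, 2(4), 2006.

\bibitem{Baker1994}
B.~S. Baker.
Approximation algorithms for NP-complete problems on planar graphs.
\emph{Journal of the ACM}, 41(1), 1994.

\bibitem{BL1997}
Y.~Bartal and S.~Leonardi.
On-line routing in all-optical networks.
In \emph{ICALP}, 1997.

\bibitem{BN2009}
N.~Buchbinder and J.~Naor.
The design of competitive online algorithms via a primal-dual approach.
\emph{Foundations and Trends in Theoretical Computer Science}, 3(2--3), 2009.

\bibitem{DSTV2021}
M.~Dinitz, A.~Srinivasan, L.~Tsepenekas, and A.~Vullikanti.
Fair disaster containment via graph-cut problems.
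arXiv:2106.05424, 2021.

\bibitem{Duan2026}
Q.~Duan.
Threshold minimum cut with terminal quotas: Logarithmic and planar approximation
algorithms.
arXiv:2606.15324, 2026.

\bibitem{Edmonds1970}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and Their Applications}, 1970.

\bibitem{Hajiaghayi2026}
M.~Hajiaghayi.
Logarithmic embeddings into probabilistic spanning trees for distances and
capacities.
arXiv:2611.05189, 2026.

\bibitem{HKPS2005}
A.~Hayrapetyan, D.~Kempe, M.~P\'al, and Z.~Svitkina.
Unbalanced graph cuts.
In \emph{ESA}, 2005.

\bibitem{IV2018}
T.~Inamdar and K.~Varadarajan.
On the partition set cover problem.
arXiv:1809.06506, 2018.

\bibitem{Klein2006}
P.~N. Klein.
A subset spanner for planar graphs, with application to subset TSP.
In \emph{STOC}, 2006.

\bibitem{KPR1993}
P.~N. Klein, S.~A. Plotkin, and S.~Rao.
Excluded minors, network decomposition, and multicommodity flow.
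In \emph{STOC}, 1993.

\bibitem{LT1979}
R.~J. Lipton and R.~E. Tarjan.
A separator theorem for planar graphs.
\emph{SIAM Journal on Applied Mathematics}, 36(2), 1979.

\bibitem{MMVW1997}
B.~M. Maggs, F.~Meyer auf der Heide, B.~V\"ocking, and M.~Westermann.
Exploiting locality for data management in systems of limited bandwidth.
In \emph{FOCS}, 1997.

\bibitem{OneTree}
\emph{One tree for all cuts: Tight bounds and polynomial-time constructions}.
Preprint, arXiv:2612.47002.

\bibitem{Racke2002}
H.~R\"acke.
Minimizing congestion in general networks.
In \emph{FOCS}, 2002.

\bibitem{Racke2008}
H.~R\"acke.
Optimal hierarchical decompositions for congestion minimization in networks.
In \emph{STOC}, 2008.

\bibitem{RS2014}
H.~R\"acke and C.~Shah.
Improved guarantees for tree cut sparsifiers.
In \emph{ESA}, 2014.

\end{thebibliography}

\end{document}
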